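# A short proof of the BlockJS rates for derivative estimation in an ordinary smooth convolution model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic function $f$ is blurred by a known function that is ordinary smooth of order $\delta$, and is observed in Gaussian white noise. Chesneau (2010) showed that the wavelet block James–Stein estimator of $f^{(d)}$, with a large enough threshold constant, is minimax up to at most a logarithmic factor under the mean integrated squared error. The result covers the Besov balls $B^s_{p,r}(M)$ with $s>1/p$ and, when $p<2$, $s>(1/p-1/2)(2\delta+2d+1)$. We give a short, self-contained proof. The upper bound comes from an exact identity for the loss of the James–Stein rule and one Gaussian integral, and has a smaller logarithmic factor when $p<2$. The lower bound comes from changing one sign at a time.

## 1 Motivation

Consider the convolution model
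$$dY(t)=(f\star g)(t)\,dt+\epsilon n^{-1/2}\,dW(t),\qquad t\in[0,1]. \tag{1}$$
Here $\epsilon>0$ is fixed, $W$ is a standard Brownian motion and $(f\star g)(t)=\int_0^1f(t-u)g(u)\,du$. Both $f$ and $g$ lie in the space $L^2_{\rm per}$ of real 1-periodic functions that are square integrable on $[0,1]$, and $g$ is known. The target is the derivative $f^{(d)}$, for a given integer $d\ge0$.

Suppose that the Fourier coefficients of $g$ are of exact order $(1+|\ell|)^{-\delta}$, and write throughout
$$a=2\delta+2d+1.$$
Chesneau (2010) adapted the BlockJS estimator of Cai (1999) to this problem and bounded its mean integrated squared error (MISE) over $B^s_{p,r}(M)$, for $s>1/p$ and a large enough threshold constant. The rate is $n^{-2s/(2s+a)}$ if $p\ge2$. It is $(\log n/n)^{2s/(2s+a)}$ if $1\le p<2$ and $s>(1/p-1/2)a$. He also proved a lower bound of order $n^{-2s/(2s+a)}$. For related results, see Cai (2002) on derivatives and homogeneous inverse problems, and Johnstone et al. (2004) and Pensky and Sapatinas (2009) on deconvolution with $d=0$.

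The empirical wavelet coefficients in (1) are correlated, so the oracle inequality of Cai (1999), which is for independent noise, does not apply as it stands. Chesneau proves a fourth moment bound and, by duality and the Cirelson–Ibragimov–Sudakov inequality, a concentration bound. The risk analysis itself is then supplied by Theorem 3.1 of Chesneau, Fadili and Starck (2008). Navarro et al. (2013) take the same route for several channels. Chesneau's lower bound uses the Fano lemma and the Varshamov–Gilbert theorem.

We prove both bounds without any of these results. The starting point is that, if $y=\theta+z$ and $u=\min(1,t^2/|y|^2)$, the James–Stein estimate $(1-u)y$ satisfies
$$|(1-u)y-\theta|^2=u\,|\theta|^2+(1-u)\,(|z|^2-t^2).$$
The loss is thus a convex combination of the signal energy and of the noise energy minus the squared threshold. There is no need to split the risk according to events or to estimate their probabilities. It is enough to bound $\mathbb E(|z|^2-t^2)_+$, which takes one Gaussian integral whatever the correlations. A single summation then treats $p\ge2$ and $p<2$ together.

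The identity is a case of the weighted parallelogram law, and we have not seen it used for this purpose. Its closest relatives are the pathwise inequalities that distinguish whether $|z|$ exceeds $t/2$. These underlie the theorem of Chesneau, Fadili and Starck (2008); see also Klopp and Noskov (2026, Lemma C.1) for block soft thresholding. Our other ingredients are classical and are carried out in full: Chernoff's exponential bound, the comparison of an ideal risk with an $\ell_q$ norm, familiar from the work of Donoho and Johnstone (1998), and the hypercube method of Assouad (1983).

Section 2 fixes the wavelet notation, Section 3 describes the empirical coefficients, and Section 4 recalls the estimator. The theorems are stated in Section 5 and proved in Section 6.

## 2 Wavelets and Besov balls

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2_{\rm per}$, and $\mathcal F(h)(\ell)=\int_0^1h(t)e^{-2\pi i\ell t}dt$ for $\ell\in\mathbb Z$. For vectors, $|\cdot|_p$ is the $\ell_p$ norm and $|\cdot|=|\cdot|_2$.

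### 2.1 Wavelets

Let $\phi_{j,k}$ and $\psi_{j,k}$, $0\le k<2^j$, be real periodised Meyer-type scaling functions and wavelets (Meyer 1992). Only two of their properties are needed.

- There is an integer $\tau\ge0$ such that, for each $J\ge\tau$, the $\phi_{J,k}$ and the $\psi_{j,k}$ with $j\ge J$ form an orthonormal basis of $L^2_{\rm per}$.
- The sequences $\mathcal F(\phi_{j,k})$ and $\mathcal F(\psi_{j,k})$ vanish, respectively, outside
$$\mathcal D_j=\{\ell:\ |\ell|\le2^{j+1}/3\},\qquad \mathcal C_j=\{\ell:\ 2^j/3\le|\ell|\le2^{j+2}/3\}.$$

The coefficients of a function $h$ at level $j$ form the vectors $\alpha_j=(\langle h,\phi_{j,k}\rangle)_k$ and $\beta_j=(\langle h,\psi_{j,k}\rangle)_k$.

### 2.2 Besov balls

Let $M,s>0$ and $p,r\in[1,\infty)$. With the convention $\beta_{\tau-1}=\alpha_\tau$, the ball $B^s_{p,r}(M)$ consists of the $h\in L^2_{\rm per}$ such that
$$\sum_{j\ge\tau-1}\big(2^{j(s+1/2-1/p)}|\beta_j|_p\big)^r\le M^r .$$
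Chesneau (2010) writes $\pi$ for $p$ and $M^*$ for this radius. Put
$$q=\min(p,2),\qquad \eta=1/q-1/2 .$$
Every member of the ball satisfies
$$|\beta_j|\le|\beta_j|_q\le M2^{-j(s-\eta)},\qquad j\ge\tau. \tag{2}$$
For $p\le2$ this is immediate. For $p>2$ it follows from Hölder's inequality $|\beta_j|\le2^{j(1/2-1/p)}|\beta_j|_p$.

## 3 Preliminary study

### 3.1 The assumption on $g$

The function $g$ is assumed to be ordinary smooth: for some $c_g,C_g>0$ and $\delta>1$,
$$c_g(1+\ell^2)^{-\delta/2}\le|\mathcal F(g)(\ell)|\le C_g(1+\ell^2)^{-\delta/2},\qquad\ell\in\mathbb Z. \tag{3}$$
Let $m(\ell)=(2\pi i\ell)^d/\mathcal F(g)(\ell)$, with $0^0=1$. By (3), there are $\kappa,\kappa_0>0$, depending only on $g$ and $d$, such that for all $j\ge\tau$,
$$|m|^2\le\kappa\,2^{2j(\delta+d)}\ \text{ on }\mathcal D_j\cup\mathcal C_j,\qquad |m|^2\ge\kappa_0\,2^{2j(\delta+d)}\ \text{ on }\mathcal C_j. \tag{4}$$
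The noise level at resolution $j$ is defined by
$$\sigma_j^2=\epsilon^2n^{-1}2^{2j(\delta+d)},\qquad\text{so that}\qquad 2^j\sigma_j^2=\epsilon^22^{aj}/n .$$

### 3.2 The empirical coefficients of $f^{(d)}$

Suppose that $f^{(d)}\in L^2_{\rm per}$. From now on, $\alpha_j$ and $\beta_j$ are the coefficients of $f^{(d)}$. For a real trigonometric polynomial $h$, set
$$Uh(t)=\sum_\ell m(\ell)\overline{\mathcal F(h)(\ell)}\,e^{-2\pi i\ell t}.$$
This function is real, because $m(-\ell)=\overline{m(\ell)}$. The empirical coefficients are
$$\hat\alpha_{j,k}=\int_0^1U\phi_{j,k}\,dY,\qquad\hat\beta_{j,k}=\int_0^1U\psi_{j,k}\,dY .$$

Since $m\,\mathcal F(f\star g)=\mathcal F(f^{(d)})$, Parseval's identity gives
$$\int_0^1Uh\,dY=\langle f^{(d)},h\rangle+\epsilon n^{-1/2}\int_0^1Uh\,dW .$$
Take $h=\sum_kw_k\psi_{j,k}$ or $h=\sum_kw_k\phi_{j,k}$, with $w\in\mathbb R^{2^j}$. The last term is then a centered Gaussian variable, and by (4) its variance is
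$$\epsilon^2n^{-1}\sum_\ell|m(\ell)|^2|\mathcal F(h)(\ell)|^2\le\kappa\sigma_j^2|w|^2 .$$
Hence, in the order of symmetric matrices,
$$\hat\alpha_j-\alpha_j\ \text{ and }\ \hat\beta_j-\beta_j\ \text{ are centered Gaussian vectors with covariance at most }\kappa\sigma_j^2I. \tag{5}$$

## 4 BlockJS estimator

Let $\lambda>0$ and
$$L=\lfloor\log n\rfloor,\qquad j_1=\lfloor\log_2\log n\rfloor,\qquad j_2=\lfloor a^{-1}\log_2(n/\log n)\rfloor,\qquad t_j^2=\lambda L\sigma_j^2 .$$
We take $n$ large enough that $L\ge1$ and $\tau\le j_1\le j_2$. For $j_1\le j\le j_2$, let $\mathcal B_j$ be the partition of $\{0,\dots,2^j-1\}$ into consecutive blocks of length $L$, the last one possibly shorter. Since $2^j/L\ge1/2$,
$$\operatorname{Card}(\mathcal B_j)=\lceil2^j/L\rceil\le2^{j+1}/L. \tag{6}$$

Write $\beta_{j,B}$ and $\hat\beta_{j,B}$ for the restrictions of $\beta_j$ and $\hat\beta_j$ to a block $B$. The estimator is
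$$\hat f_{n,d}=\sum_k\hat\alpha_{j_1,k}\phi_{j_1,k}+\sum_{j=j_1}^{j_2}\sum_{B\in\mathcal B_j}\Big(1-\frac{t_j^2}{|\hat\beta_{j,B}|^2}\Big)_+\sum_{k\in B}\hat\beta_{j,k}\psi_{j,k}, \tag{7}$$
where $x_+=\max(x,0)$ and a block with $\hat\beta_{j,B}=0$ contributes zero. It does not depend on $s$, $p$, $r$ or $M$.

**Remark 1.** Chesneau (2010) describes the blocks as covering each level and having exactly $L$ elements, which presumes that $L$ divides $2^j$. In that case (7) is exactly his estimator. Allowing a shorter last block defines it for every large $n$.

## 5 Main results

The first theorem is the upper bound of Chesneau (2010, Theorem 1), with an explicit condition on $\lambda$ and a sharper logarithmic factor.

**Theorem 1.** *In the model (1), assume (3) and let $\hat f_{n,d}$ be given by (7) with $\lambda\ge6\kappa$. Let $M>0$, $p,r\in[1,\infty)$ and $s>1/p$. If $p<2$, assume also that $s>(1/p-1/2)a$. Then there is a constant $C$, independent of $n$, such that for $n$ large enough,*
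$$\sup_{f^{(d)}\in B^s_{p,r}(M)}\mathbb E\|\hat f_{n,d}-f^{(d)}\|^2\le C\,n^{-2s/(2s+a)}(\log n)^{2a\eta/(2s+a)}\le C\varphi_n,$$
*where $\eta=(1/p-1/2)_+$ and*
$$\varphi_n=\begin{cases}n^{-2s/(2s+2\delta+2d+1)},&p\ge2,\\ (\log n/n)^{2s/(2s+2\delta+2d+1)},&1\le p<2.\end{cases}$$

The exponent $2a\eta/(2s+a)$ has the form found by Cai (1999) for direct observations, and by Pensky and Sapatinas (2009) for block hard thresholding with $d=0$.

The second theorem is the lower bound of Chesneau (2010, Theorem 2), with an explicit constant.

**Theorem 2.** *In the model (1), assume (3). Let $M>0$, $p,r\in[1,\infty)$ and $s>1/p$. For $n$ large enough, every estimator $\tilde f$ of $f^{(d)}$ satisfies*
$$\sup_{f^{(d)}\in B^s_{p,r}(M)}\mathbb E\|\tilde f-f^{(d)}\|^2\ge e^{-3/2}\,2^{-a}M^{2a/(2s+a)}\Big(\frac{\kappa_0\epsilon^2}{n}\Big)^{2s/(2s+a)} .$$

Under the assumptions of Theorem 1, BlockJS therefore attains the minimax rate for $p\ge2$, and attains it up to a logarithmic factor for $p<2$.

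**Remark 2.** The statements in Chesneau (2010) introduce their constants before the parameters of the ball. We read them in the usual way, with constants that may depend on these parameters. Theorem 2 shows that $C$ cannot be independent of $M$.

## 6 Proofs

Below, $C$ may change from line to line. It never depends on $n$, on $j$ or on the member of the ball.

**Proof of Theorem 1.** We first treat a single block, by means of one deterministic statement and one Gaussian integral.

**Proposition 1 (Loss identity).** *Let $\theta,z\in\mathbb R^N$, $t>0$, $y=\theta+z$ and $u=\min(1,t^2/|y|^2)$, with $u=1$ if $y=0$. Then $\hat\theta=(1-u)y$ satisfies*
$$|\hat\theta-\theta|^2=u|\theta|^2+(1-u)(|z|^2-t^2)\ \le\ \min(|\theta|^2,4t^2)+2(|z|^2-t^2)_+ .$$

*Proof of Proposition 1.* We have $\hat\theta-\theta=(1-u)z-u\theta$. The cross terms cancel in
$$|(1-u)z-u\theta|^2+u(1-u)|z+\theta|^2=u|\theta|^2+(1-u)|z|^2 .$$
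Either $u=1$ or $u|y|^2=t^2$, so the second term on the left equals $(1-u)t^2$. This proves the identity, and shows that the loss is at most $|\theta|^2+(|z|^2-t^2)_+$. Since $u|y|\le t$, the loss also satisfies
$$|\hat\theta-\theta|^2=|z-uy|^2\le2|z|^2+2t^2=4t^2+2(|z|^2-t^2).\qquad\square$$

**Proposition 2 (Excess noise).** *Let $z$ be a centered Gaussian vector of dimension at most $L$, with covariance at most $vI$ for some $v>0$. If $t^2\ge6Lv$, then $\mathbb E(|z|^2-t^2)_+\le4ve^{-L}$.*

*Proof of Proposition 2.* In an eigenbasis of the covariance, $z$ has independent coordinates with variances $v_i\le v$. As $x_+\le4ve^{x/(4v)}$ for every real $x$,
$$\mathbb E(|z|^2-t^2)_+\le4v\,e^{-t^2/(4v)}\prod_i\Big(1-\frac{v_i}{2v}\Big)^{-1/2}\le4v\,e^{-3L/2}\,2^{L/2}\le4ve^{-L}.\qquad\square$$

Now expand $\hat f_{n,d}-f^{(d)}$ in the wavelet basis. By (5) and $\lambda\ge6\kappa$, both propositions apply to each block, with $\theta=\beta_{j,B}$, $y=\hat\beta_{j,B}$, $t=t_j$ and $v=\kappa\sigma_j^2$. Level $j$ has at most $2^j$ blocks, so
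$$\mathbb E\|\hat f_{n,d}-f^{(d)}\|^2\le\sum_{j=j_1}^{j_2}S_j+\kappa2^{j_1}\sigma_{j_1}^2+8\kappa e^{-L}\sum_{j=j_1}^{j_2}2^j\sigma_j^2+\sum_{j>j_2}|\beta_j|^2, \tag{8}$$
where
$$S_j=\sum_{B\in\mathcal B_j}\min(|\beta_{j,B}|^2,4t_j^2).$$
Note that the assumptions give $s>a\eta$ for every $p$.

*The main term.* Bounding each minimum by $4t_j^2$ and using (6), we get
$$S_j\le8\lambda\,2^j\sigma_j^2=C\,2^{aj}/n .$$
Each minimum is also at most $(2t_j)^{2-q}|\beta_{j,B}|^q$, and $|\beta_{j,B}|\le|\beta_{j,B}|_q$. Since $t_j^2=\lambda\epsilon^2(L/n)2^{(a-1)j}$ and $2-q=2q\eta$, inequality (2) gives
$$S_j\le(2t_j)^{2-q}|\beta_j|_q^q\le C(L/n)^{q\eta}\,2^{-\gamma j},\qquad\gamma=q(s-a\eta)>0 .$$

The first bound increases geometrically in $j$ and the second decreases geometrically. They balance when $2^j$ is near
$$x=(nL^{2\eta})^{1/(2s+a)} .$$
Indeed, $a+\gamma=q(2s+a)/2$, so that $(L/n)^{q\eta}x^{-\gamma}=x^a/n$. Using the first bound for $2^j\le x$ and the second for $2^j>x$, we obtain
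$$\sum_{j=j_1}^{j_2}S_j\le C\,\frac{x^a}{n}=C\,n^{-2s/(2s+a)}L^{2a\eta/(2s+a)}. \tag{9}$$

*The remaining terms.* We have $2^{j_1}\le\log n$, $e^{-L}\le e/n$ and $2^{aj_2}\le n$. The second and third terms of (8) therefore add up to at most $C(\log n)^a/n$.

By (2), the last term is at most $C(\log n/n)^{2(s-\eta)/a}$. This exponent is strictly larger than $2s/(2s+a)$ exactly when
$$2s(s-\eta)>a\eta .$$
That inequality is clear if $p\ge2$, where $\eta=0$. If $p<2$, the assumption $s>1/p$ reads $2(s-\eta)>1$, and we multiply it by $s>a\eta$.

All three remaining terms are thus $o(n^{-2s/(2s+a)})$, uniformly over the ball. With (9), this proves the first inequality of Theorem 1. The second holds because $\eta=0$ for $p\ge2$ and $a\eta<s$ for $p<2$. $\blacksquare$

**Proof of Theorem 2.** Let $j$ be the largest integer such that
$$2^{j(2s+a)}\le\frac{M^2n}{\kappa_0\epsilon^2}, \tag{10}$$
so that $j\ge\tau$ for $n$ large enough. Put $b=\kappa_0^{1/2}\sigma_j$. Then (10) says that $2^{j(s+1/2)}b\le M$.

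Since $0\notin\mathcal C_j$, we can define a real trigonometric polynomial $\Psi_k$ by the Fourier coefficients $(2\pi i\ell)^{-d}\mathcal F(\psi_{j,k})(\ell)$, $\ell\in\mathcal C_j$. It satisfies $\Psi_k^{(d)}=\psi_{j,k}$. Hence the functions
$$f_\omega=b\sum_{k=0}^{2^j-1}\omega_k\Psi_k,\qquad\omega\in\{-1,1\}^{2^j},$$
all have $f_\omega^{(d)}\in B^s_{p,r}(M)$. Moreover, by (4),
$$\Delta_k^2:=\frac{nb^2}{\epsilon^2}\|\Psi_k\star g\|^2=\frac{nb^2}{\epsilon^2}\sum_{\ell\in\mathcal C_j}\frac{|\mathcal F(\psi_{j,k})(\ell)|^2}{|m(\ell)|^2}\le1 .$$

Let $\tilde f$ be an estimator. We may assume that it is square integrable almost surely, since its risk is otherwise infinite. Set $T_k=\langle\tilde f,\psi_{j,k}\rangle$.

Fix $k$ and all the signs other than $\omega_k$. Let $\mathbb P_+$, $\mathbb P_-$ and $\mathbb P_0$ be the laws of $Y$ when $\omega_k$ is set to $1$, $-1$ and $0$. The Cameron–Martin formula for the likelihood of a shifted Brownian motion gives
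$$\frac{d\mathbb P_\pm}{d\mathbb P_0}=e^{\pm Z-\Delta_k^2/2}\ge e^{-|Z|-1/2},$$
where, under $\mathbb P_0$, the variable $Z=\epsilon^{-1}n^{1/2}b\int_0^1(\Psi_k\star g)\,dW$ has law $\mathcal N(0,\Delta_k^2)$. By Jensen's inequality and $\mathbb E_0|Z|\le1$,
$$\tfrac12\mathbb E_+(T_k-b)^2+\tfrac12\mathbb E_-(T_k+b)^2\ge\mathbb E_0\big[(T_k^2+b^2)e^{-|Z|-1/2}\big]\ge e^{-3/2}b^2 .$$

Average this over the other signs and sum over $k$. Bessel's inequality yields
$$\max_\omega\mathbb E_{f_\omega}\|\tilde f-f_\omega^{(d)}\|^2\ge2^{-2^j}\sum_\omega\sum_k\mathbb E_{f_\omega}(T_k-b\omega_k)^2\ge e^{-3/2}2^jb^2=e^{-3/2}\,\frac{\kappa_0\epsilon^2}{n}\,2^{aj}.$$
Finally, the maximality of $j$ in (10) gives $2^{aj}\ge2^{-a}\big(M^2n/(\kappa_0\epsilon^2)\big)^{a/(2s+a)}$, and the stated bound follows. $\blacksquare$

## References

Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I* 296, 1021–1024.

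Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* 27, 898–924.

Cai, T. T. (2002). On adaptive wavelet estimation of a derivative and other related linear inverse problems. *J. Statist. Plann. Inference* 108, 329–349.

Chesneau, C. (2010). Wavelet estimation of the derivatives of an unknown function from a convolution model. *Current Development in Theory and Applications of Wavelets* 4.

Chesneau, C., Fadili, J. and Starck, J.-L. (2008). Stein block thresholding for image denoising. arXiv:0809.3486.

Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* 26, 879–921.

Johnstone, I. M., Kerkyacharian, G., Picard, D. and Raimondo, M. (2004). Wavelet deconvolution in a periodic setting. *J. R. Stat. Soc. Ser. B* 66, 547–573.

Klopp, O. and Noskov, F. (2026). Density estimation on compact manifolds under intrinsic spectral block variation. arXiv:2608.12637.

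Meyer, Y. (1992). *Wavelets and Operators*. Cambridge University Press.

Navarro, F., Chesneau, C., Fadili, J. and Sassi, T. (2013). Block thresholding for wavelet-based estimation of function derivatives from a heteroscedastic multichannel convolution model. *Electron. J. Statist.* 7, 428–453.

Pensky, M. and Sapatinas, T. (2009). Functional deconvolution in a periodic setting: uniform case. *Ann. Statist.* 37, 73–104.
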